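# Folding Regressors for Exact and Optimal Equalized Odds at Every Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a regressor can be post-processed once, without randomization, so that every decision threshold satisfies Equalized Odds. Order-preserving repairs can do this only where the groups' ROC curves meet. We show that, for any non-atomic scores and any finite number of groups, a deterministic and *continuous* repair does it exactly. Its thresholds match the best randomized classifiers fitted separately for each misclassification cost. For calibrated scores, each threshold accepts at most three intervals of the original score in each group, and three cannot be reduced to two. For two groups whose score densities are also bounded above and below, the repair is Lipschitz, with a constant that depends only on those bounds. These results follow from a new folding theorem for measure-preserving maps of an interval.

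## 1 Introduction

A risk score is usually built once and thresholded many times, because budgets and error costs change after deployment. A fairness correction fitted at one threshold need not survive such a change. It is therefore natural to correct the score itself.

For Demographic Parity, optimal transport provides a deterministic correction whose thresholds are all fair and optimal [6, 12, 14]. Kwegyir-Aggrey et al. [15] asked for an analogue for error-rate criteria such as Equalized Odds, and proposed geometric repair [11] for this purpose. However, geometric repair preserves the order of scores within each group, so it cannot close a gap between ROC curves. The standard way to close that gap is to randomize [13, 16, 18, 20], which gives different outcomes to identical applicants. This leaves a basic question: *can a deterministic, continuous score be exactly fair at every threshold, and as accurate as randomized classifiers fitted one threshold at a time?*

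**Our Work.** We show that it can. The idea is to fold the score axis, so that higher and lower scores are pooled in exactly the proportions that randomization would supply.

**(1)** We introduce *folded repair*, which is deterministic, continuous, exactly fair and optimal at all thresholds (Theorem 4.1).

**(2)** For calibrated scores, which include the model of [15], each threshold is described by five cut points per group. Five is optimal, even among discontinuous repairs (Theorem 4.3).

**(3)** For two groups with bounded densities, we prove a uniform Lipschitz bound and determine the order of the largest change in rank (Theorem 4.4).

**(4)** We show that, for calibrated scores, the repair can be learned from unlabeled data at rate $n^{-1/2}$, uniformly over thresholds (Theorem 5.1).

## 2 Background

Let $X$ be the features, $G$ a protected attribute with values in a finite set $\mathcal G$, and $Y\in\{0,1\}$ the label. A regressor $f$ produces a score $S=f(X,G)\in[0,1]$, and a threshold $\tau$ gives the classifier $\mathbb 1\{S\ge\tau\}$. We call $f$ *Bayes* if $S=\Pr[Y=1\mid X,G]$, as in [15]. We call it *calibrated* under the weaker condition $S=\Pr[Y=1\mid S,G]$. Write $\pi_g=\Pr[Y=1\mid G=g]$ and
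$$F_{g,i}(s)=\Pr[S\le s\mid G=g,\,Y=i].$$

**Assumption 2.1.** Every pair $(g,i)$ has positive probability, and every $F_{g,i}$ is continuous.

### 2.1 Balanced Ranks and ROC Curves

The *balanced rank* of a score $s$ in group $g$ is $r_g(s)=\frac12(F_{g,0}(s)+F_{g,1}(s))$. The rank $U=r_G(S)$ is uniform within each group when the two labels are weighted equally. Define
$$\Phi_g(u)=\Pr[U\le u\mid G=g,\,Y=1].$$
Then $\Pr[U\le u\mid G=g,Y=0]=2u-\Phi_g(u)$, so $\Phi_g$ is 2-Lipschitz. Rejecting the ranks below $u$ gives false negative and false positive rates
$$\mathrm{FNR}=\Phi_g(u),\qquad \mathrm{FPR}=1-2u+\Phi_g(u).$$
Thus $\Phi_g$ is the ROC curve in different linear coordinates. It is convex exactly when the ROC curve is concave.

**Remark 2.1.** If $f$ is calibrated, Bayes' rule shows that $\Phi_g'(u)$ is the value of
$$\frac{s}{\pi_gw_g(s)},\qquad w_g(s)=\frac12\Big(\frac{s}{\pi_g}+\frac{1-s}{1-\pi_g}\Big),\tag{1}$$
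at the quantile $s=r_g^{-1}(u)$. Both (1) and the quantile function are strictly increasing. Hence $\Phi_g$ is strictly convex.

### 2.2 Folds

We write $|E|$ for the Lebesgue measure of $E$.

**Definition 2.1 (Fold).** Let $A,B$ be Lipschitz functions on $I=[l,r]$ that agree at $l$ and $r$. A *fold from $A$ to $B$* is a continuous map $T:I\to I$ that fixes $l$ and $r$ and satisfies
$$|\{T\le t\}|=t-l,\qquad \int_{\{T\le t\}}A'(u)\,du=B(t)-B(l)\qquad\text{for all }t\in I.$$

Equivalently, $T$ pushes $du$ to $dt$ and $A'(u)\,du$ to $B'(t)\,dt$. Applied to balanced ranks, a fold therefore transports the distributions of both labels at once.

## 3 A Distributional View of Equalized Odds

Let $\gamma_g(\tau)$ be a rate of the classifier $\mathbb 1\{\hat f\ge\tau\}$ in group $g$. The Distributional Parity measure of [15], taken over the worst pair of groups, is
$$\mathcal U_\gamma(\hat f)=\max_{g,g'}\int_0^1|\gamma_g(\tau)-\gamma_{g'}(\tau)|\,d\tau .$$
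Rates are left-continuous in $\tau$. So $\mathcal U_{\rm TPR}=\mathcal U_{\rm FPR}=0$ holds exactly when every threshold satisfies Equalized Odds.

We compare against classifiers that may be randomized and refitted for each use. A classifier is *admissible* if it is a mixture of threshold rules on $S$ within each group. When $f$ is Bayes, we call *every* randomized classifier based on $(X,G)$ admissible.

Let $A_g$ be the greatest convex minorant of $\Phi_g$, and put
$$B^*=\max_{g}A_g .$$
The next proposition restates the ROC geometry of Hardt et al. [13] in these coordinates.

**Proposition 3.1.**

1. For every admissible classifier satisfying Equalized Odds, there is $t\in[0,1]$ with $\mathrm{FNR}\ge B^*(t)$ and $\mathrm{FPR}\ge1-2t+B^*(t)$.
2. Suppose two groups satisfy $\Phi_a(u)\ne\Phi_b(u)$ for all $u\in(0,1)$. If $\hat f$ is a nondecreasing function of $S$ in each group and $\mathcal U_{\rm TPR}(\hat f)=\mathcal U_{\rm FPR}(\hat f)=0$, then $\hat f$ is almost surely constant.

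Part 2 covers geometric repair with any repair parameter. A useful deterministic repair must therefore reverse the order of some scores. The following definitions state our goal and measure how complicated these reversals are.

**Definition 3.1 (Optimal Fair Repair).** A deterministic function $\hat f$ of $(S,G)$ is an *optimal fair repair* if two conditions hold. First, $\mathcal U_{\rm TPR}(\hat f)=\mathcal U_{\rm FPR}(\hat f)=0$. Second, for every admissible classifier satisfying Equalized Odds, some threshold of $\hat f$ has FNR and FPR no larger than that classifier's.

Such a repair contains an optimal fair classifier for every choice of error costs.

**Definition 3.2 (Cuts).** A classifier *uses at most $k$ cuts* if, in each group, it agrees almost surely with a function of $S$ that is constant on each part of a partition of $[0,1]$ into at most $k+1$ intervals.

A classifier with five cuts accepts at most three score intervals. A classifier that accepts two intervals uses at most four cuts.

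## 4 Attaining Distributional Parity with Folded Repair

### 4.1 Defining Folded Repair

**Definition 4.1 (Folded Repair).** Given a fold $T_g$ from $\Phi_g$ to $B^*$ for each group, the *folded repair* of $f$ is $\hat f=T_G(r_G(S))$.

**Theorem 4.1.** *Under Assumption 2.1, a folded repair exists. It is continuous in the score, and in every group and at every threshold $\tau\in[0,1]$ it has*
$$\mathrm{FNR}=B^*(\tau),\qquad \mathrm{FPR}=1-2\tau+B^*(\tau).\tag{2}$$
*It is therefore an optimal fair repair. If every $\Phi_g$ is strictly convex, in particular if $f$ is calibrated, it can be chosen so that every threshold uses at most five cuts.*

The ROC curves may be nonsmooth and may cross infinitely often.

### 4.2 How Folds Replace Randomization

Theorem 4.1 rests on the following statement about functions on an interval.

**Theorem 4.2 (Folding Theorem).** *Let $\Phi$ be Lipschitz on $[0,1]$, with greatest convex minorant $A$. Let $B\ge A$ be convex and Lipschitz, with $B=A$ at $0$ and $1$. Then there is a fold from $\Phi$ to $B$. If $\Phi$ is strictly convex, the fold can be chosen to take each value at most five times.*

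Any one point of $B$ is easy to reach with a suitable rejection set. The difficulty is to make these sets nested, since early choices may use up scores that later thresholds need. We organize the construction around special rejection sets $[0,x]\cup[y,z]$.

**Definition 4.2 (Checkpoint).** A *checkpoint* for $(A,B)$ is a triple $0<x<y<z<1$, with *level* $t=x+z-y$, such that
$$A(x)+A(z)-A(y)=B(t),\tag{3}$$
and such that some number $\sigma$ is a subgradient both of $A$ at $y$ and of $B$ at $t$.

Equation (3) says that the rejection set has the correct error rates. The subgradient condition lets us divide the ranks added between consecutive checkpoints into two pools. One pool has too few positive labels for every intermediate threshold, and the other has too many. Mixing the pools produces each required proportion, and (3) forces both to run out at the same moment.

The theorem also removes randomization for other fairness metrics and tolerances.

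**Corollary 4.1.** *Let $f$ be Bayes. Let $\tilde f$ be any randomized regressor that satisfies Assumption 2.1 and has a concave ROC curve in each group. Then some deterministic function of $(S,G)$, using at most five cuts at each threshold, has the same joint law with $(G,Y)$ as $\tilde f$.*

### 4.3 The Optimality of Five Cuts

**Theorem 4.3.** *There is a Bayes regressor on two groups, with equal base rates and smooth score densities in $[2/3,2]$, for which every optimal fair repair needs at least five cuts at some threshold. This includes discontinuous repairs.*

### 4.4 Similar Scores Remain Similar

A continuous map could still oscillate so quickly that it acts like a hash function. Density bounds allow us to rule this out.

**Theorem 4.4.** *Let $\mathcal G=\{a,b\}$ and let $f$ be calibrated. Suppose both groups' score densities lie in $[1/\kappa,\kappa]$ on $[0,1]$, and put $\Delta=\max_u|\Phi_a(u)-\Phi_b(u)|$. There are a constant $C$, depending only on $\kappa$, and a five-cut folded repair such that each $T_g\circ r_g$ is $C$-Lipschitz and*
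$$C^{-1}\sqrt\Delta\le\max_{g,u}|T_g(u)-u|\le C\sqrt\Delta .$$
*The lower bound holds for every folded repair.*

Thus, if $f$ is Lipschitz within groups for some similarity metric, in the spirit of individual fairness [9], then so is its repair. Moreover, two people in the same group can change order only if their ranks differ by $O(\sqrt\Delta)$.

## 5 A Post-Processing Algorithm for Folded Repair

A bounded number of cuts makes error rates stable under estimation. For calibrated scores, no labels are needed.

**Algorithm 1 (Plug-in Folded Repair).**

*Input:* $n$ independent scores from each group, sorted as $s_{g,1}<\dots<s_{g,n}$.

1. Let $\hat F_g$ interpolate linearly between $(0,0)$, the points $(s_{g,j},\frac{j}{n+1})$, and $(1,1)$.
2. Let $\hat F_{g,1}$ and $\hat F_{g,0}$ be the CDFs of the measures $s\,d\hat F_g(s)$ and $(1-s)\,d\hat F_g(s)$, each normalized to mass one. Compute $\hat r_g$, $\hat\Phi_g$ and $\hat B=\max_g\hat\Phi_g$ from them.
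3. Construct folds $\hat T_g$ from $\hat\Phi_g$ to $\hat B$ by the checkpoint recursion of Appendix B.2.

*Output:* $\hat f=\hat T_G(\hat r_G(S))$.

The recursion can have infinitely many steps. Only finitely many are needed to evaluate the fold at a given rank.

**Theorem 5.1.** *Let $\hat F_{g,i}$ be continuous CDFs with $\|\hat F_{g,i}-F_{g,i}\|_\infty\le\delta$. Suppose each $\hat r_g$ is strictly increasing and each $\hat\Phi_g$ is strictly convex. At every threshold, the true error rates of the repair in Step 3 are within $6\delta$ of the optimal rates (2), and differ between groups by at most $10\delta$.*

*If $f$ is calibrated, Algorithm 1 meets these conditions with probability at least $1-\eta$ for*
$$\delta=\frac{3}{\min_g\min(\pi_g,1-\pi_g)}\left(\sqrt{\frac{\log(2|\mathcal G|/\eta)}{2n}}+\frac1n\right).$$

## 6 A Worked Example

Let calibrated scores be uniform on $[0,1]$ in group $a$ and on $[\frac14,\frac34]$ in group $b$. Then $\Phi_a(u)=u^2$ and $B^*(u)=\Phi_b(u)=(u^2+u)/2$. By Proposition 3.1, every exactly fair order-preserving repair is constant.

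Folded repair leaves the ranks of group $b$ unchanged. For group $a$, the triple $(\frac14,\frac12,\frac34)$ is a checkpoint at level $\frac12$, and the recursion ends after one step in each direction. The fold satisfies $T_a(1-u)=1-T_a(u)$ and takes these values:

| $u$ | $1/4$ | $3/8$ | $1/2$ | $5/8$ | $3/4$ | $31/40$ | $71/80$ | $1$ |
|---|---|---|---|---|---|---|---|---|
| $T_a(u)$ | $1/2$ | $1$ | $1/2$ | $0$ | $1/2$ | $1$ | $1/2$ | $1$ |

Between consecutive entries it is monotone and is given by Lemma A.2. At $\tau=\frac12$, group $a$ is rejected on $[0,\frac14]\cup[\frac12,\frac34]$, and both groups have $\mathrm{FNR}=\mathrm{FPR}=\frac38$.

## 7 Discussion and Related Work

Exact and optimal Equalized Odds at all thresholds requires neither randomization nor discontinuity. It does require giving up monotonicity: at some thresholds, a person is rejected while a lower-scoring member of the same group is accepted. Folded repair also uses the protected attribute. Its optimality concerns errors against labels, whereas [15] measures $\ell_1$ distance from the original score.

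The optimal frontier is due to Hardt et al. [13]. That one *randomized* score can trace it follows from Blackwell's comparison of binary experiments [2]. Nandy et al. [16] and Vummintala et al. [20] give randomized all-threshold procedures. Small et al. [18] make the acceptance probability Lipschitz at one operating point, while keeping decisions random. Derandomization for finitely many actions goes back to Dvoretzky, Wald and Wolfowitz [8], and Cotter et al. [7] study approximate derandomization of classifiers.

The closest mathematical result is by Nutz, Wang and Zhang [17]. They show that if $\mu$ precedes a non-atomic $\nu$ in convex order and $V\sim\nu$, then some Borel map $h$ satisfies $h(V)\sim\mu$ and $\mathbb E[V\mid h(V)]=h(V)$. See [10] for higher-dimensional results. For calibrated scores, their theorem implies that a *measurable* optimal fair repair exists. It gives no continuity, Lipschitz bound or bound on cuts.

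For compactly supported laws, Theorem 4.2 strengthens their existence result. Applied to the integrated quantile functions, it gives $h=F_\mu^{-1}\circ T\circ F_\nu$. Every threshold of this map uses at most five cuts, and the map is continuous whenever $\mu$ has interval support.

Several ingredients have precedents. Decomposing at contact points and mixing one low value with one high value are familiar from martingale transport [1]. Deterministic signals built from nested intervals appear in information design [5]. Lemma A.4 combines the dyadic proof of Urysohn's lemma with exact division by finite unions of intervals [19]. The checkpoint recursion and its consequences are, to our knowledge, new.

We leave open Lipschitz bounds for more than two groups, and bounds on cuts for multi-class labels.

## References

[1] M. Beiglböck and N. Juillet. On a problem of optimal transport under marginal martingale constraints. *Ann. Probab.*, 2016.

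[2] D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 1953.

[3] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.

[4] J. Neyman and E. Pearson. On the problem of the most efficient tests of statistical hypotheses. *Phil. Trans. R. Soc. A*, 1933.

[5] O. Candogan and P. Strack. Optimal disclosure of information to privately informed agents. *Theoretical Economics*, 2023.

[6] E. Chzhen, C. Denis, M. Hebiri, L. Oneto and M. Pontil. Fair regression with Wasserstein barycenters. *NeurIPS*, 2020.

[7] A. Cotter, H. Narasimhan and M. Gupta. On making stochastic classifiers deterministic. *NeurIPS*, 2019.

[8] A. Dvoretzky, A. Wald and J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.*, 1951.

[9] C. Dwork, M. Hardt, T. Pitassi, O. Reingold and R. Zemel. Fairness through awareness. *ITCS*, 2012.

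[10] E. Ercan. Vector balancing in convex order. arXiv:2609.38228, 2026.

[11] M. Feldman, S. Friedler, J. Moeller, C. Scheidegger and S. Venkatasubramanian. Certifying and removing disparate impact. *KDD*, 2015.

[12] S. Gaucher, N. Schreuder and E. Chzhen. Fair learning with Wasserstein barycenters for non-decomposable performance measures. *AISTATS*, 2023.

[13] M. Hardt, E. Price and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

[14] R. Jiang, A. Pacchiano, T. Stepleton, H. Jiang and S. Chiappa. Wasserstein fair classification. *UAI*, 2019.

[15] K. Kwegyir-Aggrey, A. F. Cooper, J. Dai, J. Dickerson, K. Hines and S. Venkatasubramanian. Repairing regressors for fair binary classification at any decision threshold. arXiv:2203.07490, 2022.

[16] P. Nandy et al. Achieving fairness via post-processing in web-scale recommender systems. *FAccT*, 2022.

[17] M. Nutz, R. Wang and Z. Zhang. Martingale transports and Monge maps. arXiv:2209.14432, 2022.

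[18] E. Small, K. Sokol, D. Manning, F. Salim and J. Chan. Equalised odds is not equal individual odds: Post-processing for group and individual fairness. *FAccT*, 2024.

[19] W. Stromquist and D. Woodall. Sets on which several measures agree. *J. Math. Anal. Appl.*, 1985.

[20] A. M. Vummintala, S. Das and S. Gujar. FROC: Building fair ROC from a trained classifier. arXiv:2412.14724, 2024.

## A Additional Results on Folds

For convex $A$ and $B$, we write $\alpha$ and $\beta$ for their right derivatives, using left derivatives at the right endpoint. Inequalities between densities are understood almost everywhere.

### A.1 Gluing and Mixing

Folds compose, by their pushforward description. They can also be built one interval at a time.

**Lemma A.1 (Gluing).** *Let $A,B$ be Lipschitz and equal outside a disjoint family of open subintervals of $(0,1)$. Given a fold on the closure of each interval, extend these folds by the identity. The result is a fold from $A$ to $B$.*

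*Proof.* If $t$ lies in one of the intervals $(l,r)$, then $\{T\le t\}$ is $[0,l]$ together with the sublevel set of the fold on $[l,r]$. Otherwise it equals $[0,t]$ up to a null set. This gives both identities of Definition 2.1.

For continuity, let $u<1$ lie outside the intervals. Either an interval begins at $u$, or there are points $u'\downarrow u$ outside the intervals. In the second case $T$ maps $[u,u']$ into itself. In both cases $T$ is right-continuous at $u$. Left-continuity is symmetric. ∎

A *pool* is a finite union $E$ of nondegenerate intervals $E_j$ with disjoint interiors, called *branches*. Each branch has an affine bijection $\chi_j:E_j\to[0,|E|]$, which may be increasing or decreasing. Together these form the *clock* $\chi$. The clock pushes $du$ to $dv$. It pushes $\alpha(u)\,du$ to the measure with density
$$\sum_j\frac{|E_j|}{|E|}\,\alpha(\chi_j^{-1}(v)),$$
which we call the *profile* of the pool.

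**Lemma A.2 (Mixing).** *Let $E_-,E_+$ be pools with disjoint interiors and profiles $\alpha_-,\alpha_+$, and let $J=[t,t']$. Suppose that*
$$|E_-|+|E_+|=|J|,\qquad\int_{E_-\cup E_+}\alpha=\int_J\beta,\qquad \alpha_-\le\lambda_-<\beta|_J<\lambda_+\le\alpha_+$$
*for constants $\lambda_\pm$. Then there is a map $T$ that pushes $du$ and $\alpha\,du$ on $E_-\cup E_+$ to $d\tau$ and $\beta\,d\tau$ on $J$. It sends each branch homeomorphically onto $J$, with the orientation of its clock.*

*Suppose also that $\lambda_-+\delta\le\beta\le\lambda_+-\delta$ on $J$ for some $\delta>0$, and that $\alpha$ has oscillation at most $\Omega$ on $E_-\cup E_+$. Then $T$ is $(|\chi_j'|\Omega/\delta)$-Lipschitz on branch $j$.*

*Proof.* Extend $\alpha_\pm$ to $\mathbb R$ by the constants $\lambda_\pm$. For $\tau\in J$, consider the system
$$v+w=\tau-t,\qquad\int_0^v\alpha_-+\int_0^w\alpha_+=\int_t^\tau\beta.\tag{4}$$
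After eliminating $w$, the left side of the second equation has derivative at most $\lambda_--\lambda_+<0$ in $v$. So (4) has a unique solution $(v(\tau),w(\tau))$. By uniqueness, this solution is $(0,0)$ at $t$ and $(|E_-|,|E_+|)$ at $t'$.

Subtract (4) at two points $\tau_1<\tau_2$. The increments satisfy
$$\Delta v+\Delta w=\Delta\tau,\qquad \bar\alpha_-\Delta v+\bar\alpha_+\Delta w=\bar\beta\,\Delta\tau.$$
Here bars denote averages over the corresponding intervals, with the value $\lambda_\pm$ used for a degenerate interval. Hence
$$\frac{\Delta v}{\Delta\tau}=\frac{\bar\alpha_+-\bar\beta}{\bar\alpha_+-\bar\alpha_-},\qquad\frac{\Delta w}{\Delta\tau}=\frac{\bar\beta-\bar\alpha_-}{\bar\alpha_+-\bar\alpha_-}.$$
Both ratios lie in $(0,1)$. So $v$ and $w$ are increasing homeomorphisms from $J$ onto $[0,|E_-|]$ and $[0,|E_+|]$. Under the additional hypotheses, both ratios are at least $\delta/\Omega$.

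Set $T=v^{-1}\circ\chi$ on $E_-$ and $T=w^{-1}\circ\chi$ on $E_+$. The pushforward claims are then exactly (4). ∎

### A.2 Existence of Checkpoints

**Lemma A.3.** *Let $A$ be strictly convex and $B$ convex, both Lipschitz, with $A<B$ on $(0,1)$ and equality at the endpoints. If $x\in(0,1)$ and $\alpha(x)<\beta(1)$, then there is a checkpoint $(x,y,z)$.*

*Proof.* For $z\in[x,1]$, define the continuous function
$$\psi(z)=\min\{A(y)+B(t):\ y,t\in[0,1],\ y+t=x+z\}-A(x)-A(z).$$

We claim that if $z<1$ and some minimizer has $y\notin(x,z)$, then $\psi(z)>0$. Indeed, the interval with endpoints $y,t$ then contains $[x,z]$ and has the same midpoint. Therefore
$$A(y)+B(t)\ge A(y)+A(t)\ge A(x)+A(z).$$
The second inequality is strict unless $\{y,t\}=\{x,z\}$. In that case $t\in(0,1)$, so the first is strict. This proves the claim, and in particular $\psi(x)>0$.

Taking $(y,t)=(x+\varepsilon,1-\varepsilon)$ for small $\varepsilon$ shows that $\psi(1)<0$. So $\psi(z)=0$ for some $z\in(x,1)$. By the claim, a minimizer for this $z$ has $y,t\in(x,z)$, and it satisfies (3). It is an interior minimizer, so the subdifferentials of $A$ at $y$ and of $B$ at $t$ intersect. ∎

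### A.3 Flattening

The next lemma is needed only when $\Phi$ is not strictly convex.

**Lemma A.4.** *There is a fold from any Lipschitz function on a compact interval to its chord.*

*Proof.* Rescale the interval to $[0,1]$ and subtract the chord. The derivative $\varphi$ then has integral zero. Call a finite union of intervals *simple*, and write $\nu(E)=(|E|,\int_E\varphi)$.

*Step 1: convexity.* Let $E$ be simple and $\theta\in[0,1]$. Join the intervals of $E$ into a circle and rotate an arc of length $\theta|E|$ around it. The integral of $\varphi$ over the arc is continuous and has average $\theta\int_E\varphi$. So some simple subset of $E$ has vector $\theta\nu(E)$.

Given simple sets $E_0,E_1$, take $E_0\cap E_1$ together with a $\theta$-part of $E_1\setminus E_0$ and a $(1-\theta)$-part of $E_0\setminus E_1$. This set has vector $\theta\nu(E_1)+(1-\theta)\nu(E_0)$. Hence the vectors of the simple subsets of any simple set form a convex set.

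*Step 2: halving.* Let $E$ consist of finitely many intervals whose ends are labeled low or high, and suppose $\int_E\varphi=0$. We claim that $E$ splits into two simple sets of vector $\nu(E)/2$. The first contains a one-sided neighborhood of each low end, and the second contains one of each high end.

This is immediate if $\varphi=0$ almost everywhere on $E$. Otherwise choose an interval $I\subset E$ with $\int_I\varphi\ne0$. The vectors of $\emptyset$, $I$, $E\setminus I$ and $E$ form a nondegenerate parallelogram centered at $\nu(E)/2$.

Remove from these four sets small neighborhoods $N_0$ of the low ends and $N_1$ of the high ends. If the neighborhoods are small enough, the perturbed parallelogram contains $\nu(E)/2-\nu(N_0)$. By Step 1, some simple subset of $E\setminus(N_0\cup N_1)$ has this vector. Adding $N_0$ to it proves the claim.

*Step 3: iteration.* At stage $n$ we partition $[0,1]$ into finitely many intervals, called cells, and assign a value to each cell endpoint. Each cell has an index $j\in\{0,\dots,2^n-1\}$. We maintain two properties:

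- The union of the cells of index $j$ has vector $(2^{-n},0)$.
- Each endpoint of a cell of index $j$ has value $j2^{-n}$ (low) or $(j+1)2^{-n}$ (high).

Start with the single cell $[0,1]$ and endpoint values $0$ and $1$. To refine, apply Step 2 to the cells of index $j$. Give the two halves indices $2j$ and $2j+1$, and give all new endpoints the value $(2j+1)2^{-n-1}$. Both properties persist.

Let $T_n$ interpolate the stage-$n$ values linearly. On a stage-$n$ cell of index $j$, every $T_m$ with $m\ge n$ takes values in $[j2^{-n},(j+1)2^{-n}]$. So $T_n$ converges uniformly to a continuous $T$ that has the same property and fixes $0$ and $1$. For continuous $k$, summing over cells and letting $n\to\infty$ gives $\int k(T)=\int k$ and $\int k(T)\varphi=0$. ∎

## B Proofs

### B.1 Proof of Proposition 3.1

For a classifier, put $t_g=(\mathrm{FNR}_g+1-\mathrm{FPR}_g)/2$. We claim that every admissible classifier satisfies
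$$\mathrm{FNR}_g\ge A_g(t_g).\tag{5}$$

A threshold rule has $(t_g,\mathrm{FNR}_g)=(u,\Phi_g(u))$ for some $u$. So Jensen's inequality gives (5) for mixtures.

If $f$ is Bayes, we use the Neyman–Pearson argument [4]. Weight the two labels equally in group $g$. Relative to the resulting law of $X$, the positive class has density $\Phi_g'(U)$, where $U$ is uniform and $\Phi_g'$ is increasing. A rejection probability $R(X)\in[0,1]$ with mean $t$ satisfies
$$\mathbb E\big[(R-\mathbb 1\{U\le t\})(\Phi_g'(U)-\Phi_g'(t))\big]\ge0,$$
because the integrand is nonnegative. This is (5).

Under Equalized Odds, all $t_g$ equal a common $t$. Thus $\mathrm{FNR}\ge B^*(t)$ and $\mathrm{FPR}=1-2t+\mathrm{FNR}$, which proves part 1.

For part 2, each threshold of $\hat f$ rejects the ranks below some $u_g$ in group $g$. Equalized Odds forces a common value $u$ with $\Phi_a(u)=\Phi_b(u)$, so $u\in\{0,1\}$. Every threshold therefore accepts almost everyone or almost no one. ∎

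### B.2 Proof of Theorem 4.2: The Strictly Convex Case

Here $\Phi=A$. By Lemma A.1, it suffices to treat each component of $\{A<B\}$. Rescale one component to $(0,1)$.

Since $\beta(1)\ge\int\beta=\int\alpha>\alpha(0)$, Lemma A.3 applies for small $x$. It gives an initial checkpoint $(x_0,y_0,z_0)$ with level $t_0$.

**One step.** Let $(x,y,z)$ be a checkpoint with level $t$ and subgradient $\sigma$. Put
$$p=y-x,\qquad d=\sigma-\alpha\big(\tfrac{x+y}2\big)>0.$$
Choose $x'\in(z,1)$ so close to $z$ that
$$x'-z\le p,\qquad(x'-z)(\alpha(x')-\sigma)\le pd/4.\tag{6}$$
There are two cases.

- If $\alpha(x')<\beta(1)$, take a checkpoint $(x',y',z')$ from Lemma A.3, with level $t'$ and subgradient $\sigma'$.
- Otherwise the step is *terminal*. Put $y'=x'$, $z'=t'=1$ and $\sigma'=\beta(1)$.

In both cases $t'=x'+z'-y'>t$, the primed variables satisfy (3), and $\sigma\le\beta\le\sigma'$ on $J=[t,t']$.

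Define the pools
$$E_-=[x,y]\cup[z,x'],\qquad E_+=[y',z'].$$
Split $[x,y]$ at its midpoint into an increasing branch followed by a decreasing branch. Let $[z,x']$ be one increasing branch. Split $[y',z']$ at its midpoint into a decreasing branch followed by an increasing branch.

The definitions of $t$ and $t'$ give $|E_-|+|E_+|=|J|$. Subtracting the two instances of (3) gives $\int_{E_-\cup E_+}\alpha=\int_J\beta$.

On the three branches of $E_-$, the function $\alpha$ is at most $\sigma-d$, $\sigma$ and $\alpha(x')$, respectively. By (6),
$$\alpha_-\le\sigma+\frac{-pd/2+pd/4}{p+x'-z}\le\sigma-\frac d8.\tag{7}$$
On $E_+$ we have $\alpha\ge\sigma'$. On its right half we have $\alpha\ge\sigma'+d'$, where $d'=\alpha(\frac{y'+z'}2)-\sigma'>0$. Hence
$$\alpha_+\ge\sigma'+d'/2.\tag{8}$$

Lemma A.2 now maps the five branches onto $J$ with the required pushforwards. The chosen orientations give
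$$T(x)=T(y)=T(z)=t,\qquad T(x')=T(y')=T(z')=t'.\tag{9}$$

**Iteration.** Repeat the step until it is terminal, or indefinitely. In the infinite case $x_n<y_n<z_n<x_{n+1}$ and $x_n<t_n<z_n$, so all four sequences have a common positive limit. By (3), $A$ and $B$ agree at this limit, so it equals $1$.

In either case, the branches cover $[x_0,y_0]\cup[z_0,1)$ and their target intervals cover $[t_0,1)$. Distinct branches overlap only at endpoints, as do the target intervals of distinct steps.

Now apply the same procedure to $A(1-\cdot)$ and $B(1-\cdot)$, starting from the checkpoint $(1-z_0,1-y_0,1-x_0)$. Reflecting back defines $T$ on $(0,x_0]\cup[y_0,z_0]$, with target intervals covering $(0,t_0]$.

By (9), the definitions agree at shared endpoints. Setting $T(0)=0$ and $T(1)=1$ gives a continuous map, since in an infinite recursion the target intervals tend to the corresponding endpoint. Summing the pushforwards over all steps shows that $T$ is a fold.

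**Counting preimages.** A value strictly between consecutive levels has five preimages, one on each branch. A checkpoint level also has five: the points $x,y,z$ and one midpoint from each adjacent step.

An endpoint of the component has at most two preimages in that component besides itself. At $1$, these are the points $(x+y)/2$ and $x'$ of a terminal step. After gluing, a point where $A=B$ borders at most two components, so it too has at most five preimages. ∎

### B.3 Proof of Theorem 4.2: The General Case

On each component of $\{\Phi>A\}$, the function $A$ is the chord of $\Phi$. Lemmas A.4 and A.1 therefore give a fold from $\Phi$ to $A$. It remains to fold $A$ to $B$, and we may again assume that $A<B$ on $(0,1)$. By B.2, it suffices to fold $A$ to a strictly convex Lipschitz function $H\le B$.

Choose nodes in $(0,1)$ that accumulate exactly at $0$ and $1$. Take them dense enough that the piecewise linear interpolant $P$ of $A$ satisfies $P<B$ on $(0,1)$. Lemmas A.4 and A.1 fold $A$ to $P$.

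The convex function $P$ has a corner, since otherwise it would be the chord of $B$ and would satisfy $P\ge B$. Cut $[0,1]$ midway between consecutive corners. Each resulting interval $[x,z]$ contains exactly one corner $y$, with slopes $\lambda_-<\lambda_+$ on its two sides.

On $[x,y]$ define
$$W(u)=c_-\int_x^u(u-v)\min_{[v,y]}(B-P)\,dv,$$
and define $W$ symmetrically on $[y,z]$ with a constant $c_+$. Choose $c_\pm\in(0,1]$ so that the two values at $y$ agree and $|W'|<(\lambda_+-\lambda_-)/2$. Then $0\le W\le B-P$ and $W(x)=W(z)=0$. The derivative of $H=P+W$ is strictly increasing on $(x,z)$, with values in $(\lambda_-,\lambda_+)$. These pieces form a strictly convex Lipschitz function $H\le B$.

Apply Lemma A.2 to $P'$ and $H'$ on $J=[x,z]$. Take $E_-=[x,y]$ with one increasing branch, and $E_+=[y,z]$ with a decreasing branch followed by an increasing one. The profiles are the constants $\lambda_\pm$. The resulting map fixes $x$ and $z$, and both pools send $y$ to $z$, so it is a fold. Gluing gives a fold from $P$ to $H$. ∎

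### B.4 Proofs of Theorem 4.1 and Corollary 4.1

The function $B^*$ is convex and Lipschitz. It dominates each $A_g$ and agrees with it at $0$ and $1$. So Theorem 4.2 supplies the folds $T_g$, and each $T_g\circ r_g$ is continuous.

In group $g$, the rank has density $\Phi_g'$ given $Y=1$ and density $2-\Phi_g'$ given $Y=0$. The fold pushes these to $(B^*)'$ and $2-(B^*)'$, which gives (2). Proposition 3.1 then gives optimality.

If $T_g$ takes the value $\tau$ at most five times, then $T_g-\tau$ has constant sign on each of at most six remaining intervals. Since $r_g$ is nondecreasing and $U$ is non-atomic, the classifier uses at most five cuts. This proves Theorem 4.1.

For the corollary, define $\tilde r_g$ and $\tilde\Phi_g$ from $\tilde f$. The function $\tilde\Phi_g$ is convex, and (5) gives $\tilde\Phi_g\ge\Phi_g$. Let $T_g$ be the fold from $\Phi_g$ to $\tilde\Phi_g$ constructed in B.2. Given $(G,Y)$, the variable $T_G(U)$ has the same law as $\tilde r_G(\tilde f)$. Now apply the quantile function $\tilde r_G^{-1}$, which is nondecreasing and recovers $\tilde f$ from its rank almost surely. ∎

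### B.5 Proof of Theorem 4.3

Choose a smooth function $D\ge0$ that is positive exactly on $(\frac13,\frac23)$, with $|D''|\le1$ and
$$D(\tfrac12)<D(\tfrac25)\,D(\tfrac35).\tag{10}$$
For example, take narrow bumps at $\frac25$ and $\frac35$, and add a small enough multiple of a bump that is positive on $(\frac13,\frac23)$.

Let $V$ be uniform on $[0,1]$. Put $X=S=V$ in group $a$ and $X=S=V+D'(V)/2$ in group $b$, and let $\Pr[Y=1\mid X,G]=S$. Both base rates are $\frac12$, and both densities are smooth and lie in $[2/3,2]$. Moreover,
$$\Phi_a(u)=u^2,\qquad B^*(u)=\Phi_b(u)=u^2+D(u).$$

Along the frontier (2), FNR strictly increases and FPR strictly decreases. By Proposition 3.1 and Theorem 4.1, an optimal fair repair must therefore attain every point of this frontier. Its rejection sets in group $a$ include a nested family $R_t$, for $0<t<1$, with
$$|R_t|=t,\qquad\int_{R_t}2u\,du=t^2+D(t).$$

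We work modulo null sets. When $D(t)=0$, these equations force $R_t=[0,t]$. So for $t\in(\frac13,\frac23)$ we have $[0,\frac13]\subset R_t\subset[0,\frac23]$, and the minimal number of cuts is odd. It is not one, because $D(t)>0$.

Suppose four cuts always suffice. Then for these $t$,
$$R_t=[0,x_t]\cup[y_t,z_t],\qquad \tfrac13\le x_t<y_t<z_t\le\tfrac23 .$$
With $p_t=y_t-x_t$ and $q_t=z_t-y_t$, integration gives $D(t)=2p_tq_t$. In particular, $p_t\ge\varepsilon$ on $[\frac25,\frac35]$ for some $\varepsilon>0$.

Take $t<t'$ in this range with $t'-t<\varepsilon$. By nestedness, the gap $(x_{t'},y_{t'})$ lies either in $(x_t,y_t)$ or in $(z_t,1)$. The second case would give $(x_t,y_t)\subset R_{t'}\setminus R_t$, which is impossible because that set has measure $t'-t$. So the first case holds, and then $[y_t,z_t]\subset[y_{t'},z_{t'}]$.

Thus $p_t$ is nonincreasing and $q_t$ is nondecreasing on $[\frac25,\frac35]$. Both are at most $\frac13$, so
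$$D(\tfrac25)D(\tfrac35)\le\tfrac49\,q_{2/5}\,p_{3/5}\le\tfrac49\,q_{1/2}\,p_{1/2}<D(\tfrac12).$$
This contradicts (10). ∎

### B.6 Proof of Theorem 4.4

**Normalization.** The density bounds give $\pi_g\in[\frac1{2\kappa},1-\frac1{2\kappa}]$ and $w_g\in[\frac12,\kappa]$. The derivative $r_g'$ is $w_g$ times the score density. The derivative of (1) is $1/(2\pi_g(1-\pi_g)w_g^2)$. Hence $r_g$ and $\Phi_g'$ are bi-Lipschitz, with constants depending only on $\kappa$.

On a component of $\{\Phi_g<B^*\}$, the target $B^*$ is the other group's curve. Rescale the component to $(0,1)$ and multiply both curves by a common constant. We may then assume that $\alpha$ and $\beta$ are Lipschitz, with
$$1\le\alpha'\le M,\qquad0\le\beta'\le M,\qquad M=M(\kappa).$$
Put $D=B-A$, so that $|D''|\le M$. Set
$$\Lambda=40M^2,\qquad\theta=\frac1{8M(\Lambda+1)}.$$
Below, $C$ denotes constants that depend only on $M$. We run the recursion of B.2 with specific choices, and show that the lengths involved in each step are comparable.

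**Checkpoint estimates.** At a checkpoint, write $p=y-x$ and $q=z-y=t-x$. Then
$$D(t)=\int_0^q\big(\alpha(y+e)-\alpha(x+e)\big)\,de\le Mpq,\qquad D'(t)=\alpha(y)-\alpha(t).\tag{11}$$
Note that $y-t=p-q$. If $q>\Lambda p$, then $D'(t)\le-q/2$. If also $t+4Mp\le1$, Taylor's bound gives
$$D(t+4Mp)\le Mpq-2Mpq+8M^3p^2<0,$$
which is impossible. Together with the reflected argument, this proves
$$q>\Lambda p\ \Rightarrow\ 1-t<4Mp,\qquad\quad p>\Lambda q\ \Rightarrow\ t<4Mq.\tag{12}$$

**The initial checkpoint.** Let $t_0$ maximize $D$, so that $\alpha(t_0)=\beta(t_0)$. By reflection, assume $t_0\le\frac12$. The expression
$$A(t_0-p)+A(t_0+p)-A(t_0)-B(t_0)$$
is negative at $p=0$. At $p=t_0$ it equals $\int_{t_0}^{2t_0}\alpha-\int_0^{t_0}\beta>0$. A zero gives a checkpoint $(t_0-p,t_0,t_0+p)$ with $q=p$. We start both directions of the recursion there, and maintain the invariant $q\le\Lambda p$.

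**The choice of $x'$.** Take $x'=z+\theta p$. To see that $x'<1$, observe that (3) and $\int_t^1(\beta-\sigma)\ge0$ give
$$\int_z^1(\alpha-\sigma)\ge\int_x^y(\sigma-\alpha)\ge p^2/2 .$$
If $1-z\le\theta p$, the left side would be at most $\theta M(\Lambda+1)p^2=p^2/8$, a contradiction.

The same bound gives $(x'-z)(\alpha(x')-\sigma)\le p^2/8$. Since $d\ge p/2$, condition (6) holds. By (7), $\alpha_-\le\sigma-p/16$.

**The stopping rule.** We now make the step terminal whenever
$$\beta(1)\le\alpha(x')+(1-x')/8.\tag{13}$$
Otherwise Lemma A.3 gives the next checkpoint. Write $p'=y'-x'$ and $q'=z'-y'$ in both cases.

In a terminal step, $\alpha_+\ge\alpha(x')+q'/4\ge\sigma'+q'/8$. In any other step, (8) gives $\alpha_+\ge\sigma'+q'/4$. So Lemma A.2 applies in both cases, with $\delta=\min(p/16,q'/8)$.

The invariant persists at a nonterminal step. Indeed, if $q'>\Lambda p'$, then (12) gives
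$$\beta(1)\le\alpha(y')+4M^2p'\le\alpha(x')+5M^2p'<\alpha(x')+q'/8,$$
which implies (13).

**Comparable lengths.** First, $p'\le\Lambda q'$. This is trivial in a terminal step. In any other step, $p'>\Lambda q'$ would give, by (11) and (12),
$$p'-q'\le D'(t')-D'(t_0)\le Mt'<4M^2q',$$
a contradiction.

Second, $q'\le Cp$. By (3) and the lower bound on $\alpha_+$,
$$D(x')=\int_{y'}^{z'}\alpha-\int_{x'}^{t'}\beta\ge(q')^2/8.\tag{14}$$
On the other hand, $x'-t\le2p$, so (11), the invariant and Taylor's bound give $D(x')\le Cp^2$. It follows that
$$z'-x=p+q+\theta p+p'+q'\le Cp.$$

Third, $p\le Cq'$. Since $\int_J(\beta-\sigma)\ge0$,
$$p^2/16\le\int_{E_-}(\sigma-\alpha)\le\int_{E_+}(\alpha-\sigma)\le Mq'(z'-x)\le Cpq'.$$

**Conclusion.** In Lemma A.2 we have $\Omega\le M(z'-x)\le C\delta$, and all clock slopes are at most $2/\theta$ in absolute value. So $T$ is $C$-Lipschitz on each branch, and hence on the whole component by continuity. Rescaling and gluing preserve this bound. Since $r_g$ is Lipschitz, so is $T_g\circ r_g$. The count of preimages is unchanged.

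Within a step, both $u$ and $T(u)$ lie in $[x,z']$. By (14), $|T(u)-u|\le Cq'\le C\sqrt{D(x')}$. The normalization divides lengths by the length of the component, and divides $D$ by its square times a constant depending on $\kappa$. Undoing it gives the upper bound $C\sqrt\Delta$.

For the lower bound, work in the original coordinates and let $T_g$ be any fold with $|T_g(u)-u|\le e$ for all $u$. The sets $\{T_g\le t\}$ and $[0,t]$ have equal measure and differ only within distance $e$ of $t$. Therefore
$$B^*(t)-\Phi_g(t)\le\int_{|u-t|\le e}|\Phi_g'(u)-\Phi_g'(t)|\,du\le C(\kappa)\,e^2.$$
The maximum of the left side over $g$ and $t$ is $\Delta$. ∎

### B.7 Proof of Theorem 5.1

Since $\hat r_g$ is strictly increasing, the repair takes each value at no more than five scores. Each rejection probability is thus a constant plus a signed sum of at most five values of a conditional CDF. The true rates are therefore within $5\delta$ of the fitted rates. The fitted rates are given by (2) with $\hat B$ in place of $B^*$, and are the same in all groups. This gives the bound $10\delta$.

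Fix $u$, and choose $s,\hat s$ with $r_g(s)=\hat r_g(\hat s)=u$. The two numbers $\hat F_{g,i}(\hat s)-F_{g,i}(s)$, for $i=0,1$, sum to zero. Both are at most $\delta$ if $\hat s\le s$, and both are at least $-\delta$ otherwise. Hence $|\hat\Phi_g(u)-\Phi_g(u)|\le\delta$. Taking convex minorants and maxima preserves this bound, so $\|\hat B-B^*\|_\infty\le\delta$. This gives the bound $6\delta$.

For Algorithm 1, each $\hat F_g$ has a positive density. So $\hat r_g$ is strictly increasing, and $\hat\Phi_g$ is strictly convex by Remark 2.1.

Let $F_g$ be the true score CDF in group $g$. The Dvoretzky–Kiefer–Wolfowitz inequality [3] states that an empirical CDF has uniform error greater than $\varepsilon$ with probability at most $2\exp(-2n\varepsilon^2)$. Interpolation adds at most $1/n$ to this error. So with probability at least $1-\eta$, every group satisfies
$$\|\hat F_g-F_g\|_\infty\le\varepsilon_n:=\sqrt{\frac{\log(2|\mathcal G|/\eta)}{2n}}+\frac1n .$$

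By calibration and integration by parts, $F_{g,i}=N_i/N_i(1)$, where
$$N_1(s)=sF_g(s)-\int_0^sF_g,\qquad N_0(s)=(1-s)F_g(s)+\int_0^sF_g .$$
Replacing $F_g$ by $\hat F_g$ changes $N_i(s)$ by at most $2\varepsilon_n$ and $N_i(1)$ by at most $\varepsilon_n$. Thus $\|\hat F_{g,i}-F_{g,i}\|_\infty\le3\varepsilon_n/N_i(1)$. Finally, $N_1(1)=\pi_g$ and $N_0(1)=1-\pi_g$. ∎
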